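# The Complexity of Recognizing Perfect $\{0,\pm1\}$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $\{0,\pm1\}$-matrix is perfect if its generalized set-packing polytope is integral. Ando characterized perfectness by two conditions on a bidirected graph, whose counterparts for $\{0,1\}$-matrices can be tested in polynomial time. We show that recognizing perfect $\{0,\pm1\}$-matrices is coNP-complete, even when the bidirected graph is perfect and every row has at most three nonzero entries. For a matrix with $N$ nonzero entries the problem can be solved in time $2^{O(\sqrt N)}$, and under the Exponential Time Hypothesis (ETH) it cannot be solved in time $2^{o(\sqrt N)}$. For fixed $g>1$, perfect matrices can be distinguished from matrices of integrality gap greater than $g$ in time $N^{O(\log^2N)}$, and under ETH not in time $N^{o(\log N)}$. Under ETH, polynomial time does not suffice even for the gap $N^{\delta/\log\log N}$, for some constant $\delta>0$.

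## 1. Introduction

With an $m\times n$ $\{0,\pm1\}$-matrix $A$ one associates the *generalized set-packing polytope*

$$P(A)=\{x\mid \mathbf 0\le x\le\mathbf 1,\ Ax\le\mathbf 1-\mathrm n(A)\},\tag{1.1}$$

where $\mathrm n(A)$ counts the entries $-1$ in each row. Following Conforti, Cornuéjols and De Francesco [7], we say that $A$ is *perfect* when $P(A)$ is integral or empty. We write $N$ for the number of nonzero entries. Input matrices are assumed to have no zero row or column, so $m,n\le N$. Logarithms are binary unless a base is shown.

Perfect $\{0,\pm1\}$-matrices were characterized through $\{0,1\}$-matrices in [7] and by Guenin [10], and through an undirected graph by Boros and Čepek [3]. Ando [2] and Tamura [21] related them to the perfect bidirected graphs of Johnson and Padberg [13]. Polynomial-time reductions from [3] and [2] leave only non-reconverging reduced Horn matrices with no forced zero, which we call *normal*. A normal matrix $A$ determines a closed bidirected graph $G_A^*$; the definitions are recalled in Section 2.

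**Theorem 1.1** (Ando [2, Theorem 4.3]): *A normal matrix $A$ is perfect exactly when*

(i) *$G_A^*$ is perfect, and*

(ii) *every nontrivial strong biclique of $G_A^*$ is a row of $A$.* □

For $\{0,1\}$-matrices this is the classical characterization (see [6]), and it yields a polynomial-time test. Perfect graphs are recognized by [4] and [5], and maximal cliques are listed with polynomial delay by [22]. The two main subclasses of perfect $\{0,\pm1\}$-matrices, the totally unimodular and the balanced ones, are also recognizable in polynomial time ([20], [8]). On the other hand, integrality is coNP-complete for general systems (Papadimitriou and Yannakakis [18]) and for set-covering systems (Ding, Feng and Zang [9]). These results do not cover systems of the form (1.1). We know of no earlier hardness result for (1.1), although we have not had access to the text of [21].

The aim of this paper is to determine how far Theorem 1.1 can be made effective, exactly or approximately. For the approximate question, consider the objectives

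$$f(x)=\sum_v\bigl(w_v\,x(v)+w'_v\,(1-x(v))\bigr),\qquad w,w'\ge\mathbf 0.\tag{1.2}$$

The *integrality gap* $\operatorname{gap}(A)$ is the least $g\ge1$ such that, for every such $f$ and every $x\in P(A)$, some integral $x'\in P(A)$ has $f(x)\le g f(x')$. It is $\infty$ if there is no such $g$. Every linear function has the form (1.2) up to an additive constant, so $A$ is perfect if and only if $\operatorname{gap}(A)=1$.

We obtain the following results (Theorems 5.1, 5.3 and 5.4).

(a) Perfectness is coNP-complete, even for normal matrices that satisfy (i) and have at most three nonzero entries per row. With at most two nonzero entries per row it is decidable in polynomial time.

(b) Perfectness is decidable in time $2^{O(\sqrt N)}$. Under ETH the exponent is optimal up to a constant factor.

(c) For fixed $g>1$, perfect matrices can be distinguished from those of gap greater than $g$ in time $N^{O(\log^2N)}$, and under ETH not in time $N^{o(\log N)}$. For Horn matrices of sufficiently large fixed depth, the lower bound still holds and is attained. Under ETH, polynomial time is impossible even for the gap $N^{\delta/\log\log N}$, for some $\delta>0$.

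The lower bounds come from a matrix that is perfect exactly when given boxes cover a finite product space. The upper bounds come from showing that, if some biclique inequality is violated, then one of a very restricted kind is violated. Several general devices are borrowed. Reductions of size $2^{O(\sqrt\nu)}$ from formulas in $\nu$ variables give quasi-polynomial lower bounds in [1], codes create gaps in [14], and small random samples give quasi-polynomial algorithms in [16]. Our amplification step is a signed form of substitution for graphs ([6], [17]).

Section 2 reviews normal matrices and their bicliques. Section 3 locates violated biclique inequalities, and Section 4 constructs the hard matrices. The main theorems are proved in Section 5.

## 2. Horn Matrices and Bicliques

### 2.1. Normal matrices

Let $V$ be the set of columns of $A$. The matrix is *Horn* if each row has at most one entry $-1$. For a Horn matrix, the digraph $D_A$ on $V$ has an arc $v\to w$ when some row has $+1$ in column $v$ and $-1$ in column $w$. Let $U_v$ be the set of columns reachable from $v$, including $v$. The matrix *reconverges* if some row has $+1$ in two columns of the same $U_v$. It has *depth at most $h$* if $D_A$ is acyclic and its directed paths have at most $h$ vertices.

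A matrix is *normal* if it is Horn, $D_A$ is acyclic, and it does not reconverge. The absence of forced zeros is then automatic [2, Lemma 3.3].

**Lemma 2.1** ([3]; [2, Sections 3 and 4]): *In polynomial time one can either find that $P(A)=\emptyset$, or find that $A$ is not perfect, or construct a normal matrix $A'$ such that $A'$ is perfect if and only if $A$ is, and $\operatorname{gap}(A)\le\operatorname{gap}(A')$. The construction adds no rows or columns and does not increase the number of nonzero entries in any row. If $A$ is Horn and $D_A$ is acyclic, then in the last case $A'=A$.*

(Proof) We recall the steps in order to check the assertion about the gap. Test $P(A)$ for emptiness, and look for an integral point by 2-satisfiability. If one is found, complement columns to move it to $\mathbf 0$; the matrix is now Horn. Delete the columns that vanish on $P(A)$. A row whose entry $-1$ is deleted becomes zero, so the polytope is unchanged on the remaining coordinates. If the matrix now reconverges, it is not perfect [2, Lemma 3.5]. Otherwise merge each strong component of $D_A$ into one column [2, Lemmas 4.1 and 4.2].

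The result is an affine bijection $P(A')\to P(A)$, each coordinate of which is $0$, $1$, $x(v)$ or $1-x(v)$. An objective (1.2) pulls back to an objective of the same form plus a nonnegative constant. This gives the inequality. □

We disregard the trivial case in which no column remains. Until the end of Section 3, $A$ is normal and $N$ is an upper bound on its numbers of rows, columns and nonzero entries.

### 2.2. Bicliques

Each column $v$ gives two *literals* $v$ and $\bar v$. We put $\bar{\bar v}=v$, $x(\bar v)=1-x(v)$, and $x(S)=\sum_{p\in S}x(p)$ for a set $S$ of literals. A row is identified with the set containing $v$ for each entry $+1$ and $\bar v$ for each entry $-1$. Let $\mathcal R$ consist of the nonempty rows and all singletons. Then

$$P(A)=\{x\mid x(R)\le1\ \ (R\in\mathcal R)\},\qquad\sum_{R\in\mathcal R}|R|\le3N.\tag{2.1}$$

The arcs of the bidirected graph $G_A$ are the pairs of literals lying in a common row. Its transitive closure $G_A^*$ is obtained by repeatedly adding $\{p,q\}$ when $\{p,\ell\}$ and $\{\bar\ell,q\}$ are arcs. Two literals *conflict* if they form an arc of $G_A^*$. Explicitly:

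- $v$ and $\bar w$ conflict if and only if $w\in U_v-\{v\}$;
- $v$ and $w$ conflict if and only if some row has $+1$ in distinct columns $v'\in U_v$ and $w'\in U_w$;
- $\bar v$ and $\bar w$ never conflict.

Conflicting literals belong to different columns, and no integral point of $P(A)$ gives both the value $1$.

Write $p<q$ when $p$ conflicts with $\bar q$. This is a strict partial order, and $p<q$ is equivalent to $\bar q<\bar p$. Since $p<\bar p$ never holds, two conflicting or complementary literals have no common lower bound. In particular they are incomparable.

A *biclique* is a nonempty set of pairwise conflicting literals. It is *trivial* if it is a singleton. A biclique $K$ is *strong* if there is no column $v$ such that each $p\in K$ satisfies $p<v$ or $p<\bar v$. Every member of $\mathcal R$ is a biclique. If all members of a biclique $K$ are strictly below $\ell$, then $K\cup\{\bar\ell\}$ is a biclique.

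**Theorem 2.2** (Sewell [19], Ikebe and Tamura [11]; see [2, Section 2.2]): *$G_A^*$ is perfect if and only if its underlying undirected graph is perfect. In that case the inequalities $x(K)\le1$ for the strong bicliques $K$ describe the convex hull of the integral points of $P(A)$.* □

Thus (i) can be tested in polynomial time by [4] and [5].

### 2.3. Valid bicliques

Call a biclique $K$ *valid* if $x(K)\le1$ for all $x\in P(A)$. Validity is tested by one linear program. If $A$ is perfect, all bicliques are valid. The next lemma is an approximate converse.

**Lemma 2.3**: *Let $g\ge1$. If* (i) *holds and $x(K)\le g$ for all bicliques $K$ and all $x\in P(A)$, then $\operatorname{gap}(A)\le g$.*

(Proof) Fix $x\in P(A)$. Choose a coordinatewise maximal vector $z$ on the literals subject to $z(p)\ge x(p)/g$, to $z(p)+z(\bar p)\le1$, and to $z(K)\le1$ for all bicliques $K$.

Suppose that $z(p)+z(\bar p)<1$ for some $p$. By maximality there are bicliques $K\ni p$ and $K'\ni\bar p$ with $z(K)=z(K')=1$. For $q\in K-\{p\}$ and $q'\in K'-\{\bar p\}$ we have $q<\bar p<\bar q'$, so $q$ and $q'$ conflict. Hence $(K-\{p\})\cup(K'-\{\bar p\})$ is a biclique of weight $2-z(p)-z(\bar p)>1$, a contradiction.

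So $z$ is a point of $\mathbf R^V$ satisfying all biclique inequalities. By Theorem 2.2 it is a convex combination of integral points of $P(A)$. Finally, $f(x)\le gf(z)$ for every objective (1.2). □

We say that $R$ *dominates* $S$ if each $q\in S$ satisfies $q\le\ell$ for some $\ell\in R$. We write $S_\ell=\{q\in S\mid q\le\ell\}$. If $R$ is a biclique, the sets $S_\ell$ $(\ell\in R)$ are disjoint. If $S$ is a biclique and $\ell\in S$, then $S_\ell=\{\ell\}$.

**Lemma 2.4**: *If $S$ is a valid biclique and $p\in S$, then some $R\in\mathcal R$ contains $p$ and dominates $S$.*

(Proof) First, let $T$ be a set of literals with no conflicting or complementary pair. We claim that some integral point of $P(A)$ gives all of $T$ the value $1$. We may take $T$ maximal. If it contained neither $v$ nor $\bar v$, there would be $q,q'\in T$ conflicting with $v$ and $\bar v$ respectively, and then $q$ and $q'$ would conflict. So $T$ defines a $\{0,1\}$-vector, and this vector satisfies every row.

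Let $x$ be the average of the integral points $x'\in P(A)$ with $x'(S)=1$. Such points exist by the claim. Suppose that the lemma fails, and let $p\in R\in\mathcal R$. Some $q\in S$ satisfies $q\not\le\ell$ for all $\ell\in R$. The claim applies to $\{q\}\cup\{\bar\ell\mid\ell\in R\}$, since the complements of two conflicting literals do not conflict. It gives an integral point $x'$ with $x'(S)=1$ and $x'(R)=0$.

Hence $x(R)<1$ for every $R\in\mathcal R$ containing $p$. A small increase of $x(p)$ keeps $x$ in $P(A)$ and makes $x(S)>1$, a contradiction. □

## 3. Invalid Bicliques

### 3.1. Bicliques of frequent literals

**Lemma 3.1**: *If some biclique is invalid, then there is an invalid biclique $K$ each of whose literals lies in at least $|K|-1$ members of $\mathcal R$. The bicliques with this frequency property can be listed in time $2^{O(\sqrt N)}$.*

(Proof) Choose an invalid $K$ of minimum size. Subject to this, maximize $\sum_{p\in K}|\{q\mid q\le p\}|$. Take $x\in P(A)$ with $x(K)>1$, and fix $p\in K$.

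We claim that no $R\in\mathcal R$ containing $p$ dominates $K$. Otherwise, since $x(R)\le1$, some $\ell\in R$ has $x(K_\ell)>x(\ell)$. Then $\ell\notin K$, and $K_\ell\cup\{\bar\ell\}$ is an invalid biclique. As $p$ conflicts with $\ell$, we have $p\notin K_\ell$, so minimality gives $K_\ell=K-\{p\}$. But $p<\bar\ell$, which contradicts the second condition on $K$.

For each $q\in K-\{p\}$ the biclique $K-\{q\}$ is valid. Lemma 2.4 gives $R_q\in\mathcal R$ that contains $p$ and dominates $K-\{q\}$. By the claim, these $|K|-1$ sets are distinct.

For $s\ge2$, by (2.1), at most $3N/(s-1)\le6N/s$ literals lie in $s-1$ or more members of $\mathcal R$. The number of $s$-subsets of these literals is at most

$$\left(\frac{6eN}{s^2}\right)^s=\left(\frac{\sqrt{6eN}}{s}\right)^{2s}\le e^{2\sqrt{6eN}}.\tag{3.1}$$

It suffices to examine these subsets for $2\le s\le n$, together with the singletons. □

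### 3.2. Small bicliques

**Lemma 3.2**: *Suppose that all bicliques of size at most $s$ are valid. Let $S$ be a biclique with $|S|<s$, and let $q_1,\dots,q_b\in S$, with repetitions allowed. Then some $R\in\mathcal R$ dominates $S$ and has no literal strictly above more than $b/2$ of the terms $q_i$.*

(Proof) Call a literal *heavy* if it is strictly above more than $b/2$ terms. By Lemma 2.4 some member of $\mathcal R$ dominates $S$. Suppose that each such member contains a heavy literal. Among all of them choose $R$ and a heavy $\ell\in R$ with $\ell$ minimal.

Since $\ell$ is heavy, $\ell\notin S$, so $S_\ell\cup\{\bar\ell\}$ is a valid biclique. By Lemma 2.4 it is dominated by some $R'\in\mathcal R$ containing $\bar\ell$. All literals of $R-\{\ell\}$ are below $\bar\ell$, so $R'$ dominates $S$. The literal $\bar\ell$ is not heavy, because it has no common lower bound with $\ell$. The other literals of $R'$ are strictly below $\ell$, so by minimality they are not heavy either. This is a contradiction. □

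**Lemma 3.3**: *Let $M=|\mathcal R|$, $b=2\lceil\log M\rceil$ and $d=\lceil\log_{8/7}n\rceil$. Let $a\ge1$ be an integer, and let $x\in P(A)$.*

(1) *If all bicliques of size at most $a+b+d$ are valid, then $x(K)\le M^{d/a}$ for every biclique $K$.*

(2) *If $A$ has depth at most $h$ and all bicliques of size at most $a+1$ are valid, then $x(K)\le M^{2h/a}$ for every biclique $K$.*

(Proof) Put $\gamma=M^{1/a}$. For a biclique $K$ with $x(K)>0$, a *sample* consists of independent literals $p_1,\dots,p_a\in K$, each drawn with probabilities proportional to $x$. Call $R\in\mathcal R$ *light* if

$$\sum_{\ell\in R}x(K_\ell)<x(K)/\gamma.\tag{3.2}$$

A fixed light $R$ dominates the sample with probability less than $\gamma^{-a}=1/M$.

(1) We prove the following by induction on $j=0,\dots,d$. If $K$ and $B$ are disjoint, $K\cup B$ is a biclique, $|K|\le(8/7)^j$ and $|B|\le d-j$, then

$$x(K)\le\gamma^j(1-x(B)).\tag{3.3}$$

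The case $j=d$, $B=\emptyset$ is the assertion. For $j=0$, (3.3) follows from the validity of $K\cup B$. For $x(K)=0$ it follows from $x(B)\le1$.

Otherwise draw a sample from $K$, and also independent uniform literals $q_1,\dots,q_b\in K$. For every outcome, Lemma 3.2 applies to $S=B\cup\{p_1,\dots,p_a,q_1,\dots,q_b\}$.

Call $R$ *unbalanced* if one of its literals is strictly above more than $7|K|/8$ members of $K$. The probability that at least $b/2$ of the $q_i$ are not strictly below this literal is less than $2^b8^{-b/2}\le1/M$. Thus each light or unbalanced $R$ satisfies the conclusion of Lemma 3.2 with probability less than $1/M$. Consequently some $R\in\mathcal R$ dominates $B$ and is neither light nor unbalanced.

For each $\ell\in R$ we have

$$x(K_\ell)\le\gamma^{j-1}\bigl(x(\ell)-x(B_\ell)\bigr).\tag{3.4}$$

If $\ell\in K\cup B$, this holds because $K_\ell\cup B_\ell=\{\ell\}$. Otherwise it is the induction hypothesis for $K_\ell$ and $B_\ell\cup\{\bar\ell\}$. Summing (3.4) over $R$ gives $x(K)/\gamma\le\gamma^{j-1}(x(R)-x(B))$, and (3.3) follows.

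(2) Let $j(u)$ be the largest size of a chain of literals with top element $u$. A chain consists of literals $v$ followed by literals $\bar w$, and the columns of each part lie on a directed path of $D_A$. Hence $j(u)\le2h$.

We show by induction on $j(u)$ that $x(K)\le\gamma^{j(u)-1}x(u)$ for every biclique $K$ with $K=K_u$. We may assume $u\notin K$ and $x(K)>0$. Any sample from $K$, together with $\bar u$, is a valid biclique. By Lemma 2.4 it is dominated by a member of $\mathcal R$ containing $\bar u$. Hence some $R\ni\bar u$ is not light. Now $K_{\bar u}=\emptyset$, and every other $\ell\in R$ is strictly below $u$. By induction,

$$x(K)/\gamma\le\gamma^{j(u)-2}\,x(R-\{\bar u\})\le\gamma^{j(u)-2}\,x(u).$$

Finally, let $K$ be any biclique with $x(K)>0$. Each sample is valid, so some $R\in\mathcal R$ is not light. Applying the preceding bound to each $K_\ell$ gives $x(K)/\gamma\le\gamma^{2h-1}x(R)\le\gamma^{2h-1}$. □

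## 4. Box Matrices

### 4.1. Covering by boxes

Let $\Sigma$ be a finite set and $k\ge3$. A *box system* $\mathcal B$ consists of $\tau\ge1$ nonempty boxes $S_{t1}\times\cdots\times S_{tk}\subseteq\Sigma^k$, $t=1,\dots,\tau$. The matrix $A(\mathcal B)$ has columns $x_{i\alpha}$ and $y_{ti}$, for $1\le i\le k$, $\alpha\in\Sigma$ and $1\le t\le\tau$. Its rows are

$$x_{i\alpha}+x_{j\beta}\le1\qquad(i<j;\ \alpha,\beta\in\Sigma),\tag{4.1}$$

$$x_{i\alpha}-y_{ti}\le0\qquad(\alpha\in S_{ti}),\tag{4.2}$$

$$y_{t1}+\cdots+y_{tk}\le1.\tag{4.3}$$

It is a Horn matrix of depth at most $2$. If $X$ is the set of the $k|\Sigma|$ columns $x_{i\alpha}$, the matrix has at most $4\tau|X|^2$ nonzero entries.

**Lemma 4.1**:

(1) *If the boxes cover $\Sigma^k$, then $A(\mathcal B)$ is perfect.*

(2) *Let $\sigma\in\Sigma^k$ and $k'\ge2$ satisfy $|\{i\mid\sigma_i\in S_{ti}\}|\le k'$ for every $t$. Then $\sum_ix_{i\sigma_i}$ takes the value $k/k'$ on $P(A(\mathcal B))$, and it is at most $1$ at every integral point.*

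*In particular, $A(\mathcal B)$ is perfect if and only if the boxes cover $\Sigma^k$.*

(Proof) (1) Let $(x,y)$ be feasible. For each $i$ choose $\sigma_i$ maximizing $x_{i\alpha}$ over $\alpha$. Some box $t$ contains $\sigma$, so $\sum_ix_{i\sigma_i}\le\sum_iy_{ti}\le1$. Choose disjoint intervals $I_i\subseteq[0,1)$ of lengths $x_{i\sigma_i}$, and intervals $I_{i\alpha}\subseteq I_i$ of lengths $x_{i\alpha}$.

Now fix any $t$. The $k$ sets $\bigcup_{\alpha\in S_{ti}}I_{i\alpha}$ are disjoint. If each $I_{i\alpha}$ is taken to be an initial segment of $I_i$, then the $i$-th set has length at most $y_{ti}$, by (4.2). By (4.3) these sets can be enlarged to disjoint finite unions of intervals $J_{ti}\subseteq[0,1)$ of lengths exactly $y_{ti}$.

For each $\theta\in[0,1)$, the indicators of $\theta\in I_{i\alpha}$ and $\theta\in J_{ti}$ form an integral solution of (4.1)–(4.3). The average of these solutions over $\theta$ is $(x,y)$.

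(2) Put $x_{i\sigma_i}=1/k'$, put $y_{ti}=1/k'$ when $\sigma_i\in S_{ti}$, and let all other coordinates vanish. This point is feasible. The bound for integral points follows from (4.1).

For the last assertion, apply (2) to an uncovered $\sigma$ with $k'=k-1$. □

### 4.2. Three nonzero entries per row

Define $A_3(\mathcal B)$ on columns $x_{i\alpha}$ and $z_{ti}$ by the rows (4.1) and

$$x_{i\alpha}+z_{t,i-1}-z_{ti}\le0\qquad(\alpha\in S_{ti}),\tag{4.4}$$

where the term $z_{t0}$ is omitted.

**Lemma 4.2**: *The matrix $A_3(\mathcal B)$ is normal and satisfies* (i). *It is perfect if and only if the boxes cover $\Sigma^k$.*

(Proof) The unimodular substitution $z_{ti}=y_{t1}+\cdots+y_{ti}$ maps $P(A(\mathcal B))$ onto $P(A_3(\mathcal B))$. Indeed, (4.2) becomes (4.4) and (4.3) becomes $z_{tk}\le1$. The remaining bounds on $y$ and $z$ follow from these and $x\ge\mathbf 0$, since no $S_{ti}$ is empty. Lemma 4.1 now gives the second assertion.

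The matrix is Horn. Its digraph has the arcs $x_{i\alpha}\to z_{ti}$ $(\alpha\in S_{ti})$ and $z_{t,i-1}\to z_{ti}$, so it is acyclic. A row with two entries $+1$ has one of them in a column $x_{i\alpha}$. This column is reachable only from itself, and the other column is not reachable from it. Hence the matrix is normal.

By the description of conflicts in Section 2.2, the underlying graph of the transitive closure has the following edges:

- $x_{i\alpha}x_{j\beta}$ for $i\ne j$;
- $z_{ti}z_{tj}$ for $i\ne j$;
- $x_{i\alpha}z_{tj}$ for $\alpha\in S_{ti}$ and all $j$.

In the last case the conflicting literals are $x_{i\alpha},\bar z_{tj}$ when $j\ge i$, and $x_{i\alpha},z_{tj}$ when $j<i$.

This graph arises by replicating vertices in the subgraph $H$ induced by $X$ and $Z=\{z_{11},\dots,z_{\tau1}\}$. In the complement of $H$, the sets $Z$ and $X_i=\{x_{i\alpha}\mid\alpha\in\Sigma\}$ are cliques, and there are no edges between different $X_i$. So the complement is obtained by gluing complements of bipartite graphs along the clique $Z$, and it is perfect. Complementation and replication preserve perfectness [17], and Theorem 2.2 gives (i). □

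### 4.3. Boxes from codes

A *formula* will mean a nonempty 3-CNF formula without repeated or tautological clauses.

**Lemma 4.3**: *Let $c,L\ge1$ be integers, and let $\varphi$ be a formula with at most $cL$ variables and $\mu$ clauses. In time $2^{O(c+L)}$ one can construct a system of at most $\mu2^{24c}$ boxes, with $\Sigma=\{0,1\}^L$ and $k=8c$, having the following properties. If $\varphi$ is unsatisfiable, the boxes cover $\Sigma^k$. If $\varphi$ is satisfiable, some $\sigma$ satisfies the hypothesis of Lemma 4.1(2) with $k'=7c$.*

(Proof) A Hamming ball of radius $2c$ in $\{0,1\}^{8c}$ has at most $(4e)^{2c}<2^{7c}$ points. The greedy Gilbert–Varshamov construction therefore gives a code $E:\{0,1\}^c\to\{0,1\}^{8c}$ of minimum distance at least $2c$. For each word $w$, fix a message $F(w)$ whose codeword is nearest to $w$. By the triangle inequality,

$$F(w)\ne u\quad\Longrightarrow\quad w\text{ and }E(u)\text{ differ in at least }c\text{ positions}.\tag{4.5}$$

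Add unused variables if necessary, and split the variables into $L$ blocks of size $c$. A point $\sigma\in\Sigma^k$ gives $L$ words $\sigma^j=(\sigma_1(j),\dots,\sigma_k(j))$. It thus gives a truth assignment, in which block $j$ receives $F(\sigma^j)$.

For a clause $C$, let $J$ be the set of the at most three blocks that it meets. For each tuple of words $(w_j)_{j\in J}$ such that the values $F(w_j)$ falsify $C$, take the box

$$\{\sigma\mid\sigma^j=w_j\ (j\in J)\}=\prod_{i=1}^k\{\alpha\in\Sigma\mid\alpha(j)=w_j(i)\ (j\in J)\}.\tag{4.6}$$

If $\varphi$ is unsatisfiable, the assignment of every $\sigma$ falsifies a clause, so the boxes cover.

If $(u_1,\dots,u_L)$ satisfies $\varphi$, put $\sigma^j=E(u_j)$. Each box (4.6) has some $j\in J$ with $F(w_j)\ne u_j$. By (4.5), at least $c$ coordinates of $\sigma$ lie outside the corresponding factors of the box. □

### 4.4. Substitution

Let $A$ be a Horn matrix without zero rows, such that the bounds $x\le\mathbf 1$ follow from its rows and $x\ge\mathbf 0$. The matrix $A(\mathcal B)$ is an example. Let $X$ be a set of at least two columns, and put $A^{(1)}=A$.

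To form $A^{(r+1)}$, start with $A$. For each $v\in X$ add a copy of $A^{(r)}$ on new rows and columns. In each row of this copy that has no negative entry, put $-1$ in column $v$.

**Lemma 4.4**:

(1) *If $A$ is perfect, so is $A^{(r)}$.*

(2) *Suppose that $K\subseteq X$, that $x(K)=\gamma$ for some $x\in P(A)$, and that $x(K)\le1$ at all integral points. Then $\operatorname{gap}(A^{(r)})\ge\gamma^r$.*

(3) *$A^{(r)}$ is Horn and has at most $2|X|^r$ times as many nonzero entries as $A$. If $A$ has depth at most $h$, then $A^{(r)}$ has depth at most $rh$.*

(Proof) Let $u^v$ be the variables of the copy at $v$. Its rows read $A^{(r)}u^v\le x(v)(\mathbf 1-\mathrm n(A^{(r)}))$. By induction the upper bounds remain redundant, and

$$P(A^{(r+1)})=\{(x,(u^v)_{v\in X})\mid x\in P(A),\ u^v\in x(v)P(A^{(r)})\}.\tag{4.7}$$

For $x(v)=0$ we use here that a nonempty polytope has recession cone $\{\mathbf 0\}$.

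For (1), write $u^v=x(v)\hat u^v$ with $\hat u^v\in P(A^{(r)})$. Express $x$ as a convex combination of integral points $x^j\in P(A)$. The same coefficients express $(x,(u^v))$ through the points $(x^j,(x^j(v)\hat u^v))$. Each of these lies in $\{x^j\}\times\prod_vx^j(v)P(A^{(r)})$. This polytope is contained in (4.7), and it is integral by induction.

For (2), let $K^{(1)}=K$, and let $K^{(r+1)}$ be the union of the copies of $K^{(r)}$ at the columns $v\in K$. By (4.7) and induction, the sum over $K^{(r)}$ takes the value $\gamma^r$ and is at most $1$ at integral points.

For (3), $A^{(r)}$ consists of $1+|X|+\cdots+|X|^{r-1}\le|X|^r$ copies of $A$, and each row receives at most one new entry. A directed path passes through at most $r$ copies and never returns to one that it has left. □

## 5. Recognition of Perfect $\{0,\pm1\}$-Matrices

ETH states that, for some $\varepsilon>0$, no deterministic algorithm decides the satisfiability of formulas with $\nu$ variables in time $O(2^{\varepsilon\nu})$. By the sparsification lemma [12], it also excludes time $2^{o(\nu+\mu)}$, where $\mu$ is the number of clauses.

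**Theorem 5.1**:

(1) *Deciding whether a $\{0,\pm1\}$-matrix is perfect is coNP-complete, and under ETH it cannot be done in time $2^{o(\sqrt N)}$. Both assertions hold for normal matrices that satisfy* (i) *and have at most three nonzero entries per row.*

(2) *Perfectness of any $\{0,\pm1\}$-matrix can be decided in time $2^{O(\sqrt N)}$. If each row has at most two nonzero entries, polynomial time suffices.*

(Proof) (1) A fractional vertex certifies imperfectness, so the problem is in coNP. Let $\varphi$ have $\nu\ge3$ variables and $\mu$ clauses. The assignments falsifying a given clause form a box in $\{0,1\}^\nu$. Let $\mathcal B$ consist of these $\mu$ boxes. By Lemma 4.2, $A_3(\mathcal B)$ belongs to the stated class, and it is perfect if and only if $\varphi$ is unsatisfiable. It has $N=O(\nu^2+\mu\nu)$ nonzero entries, so $\sqrt N=O(\nu+\mu)$.

(2) Apply Lemma 2.1 and test (i). If (i) fails, the matrix is not perfect by Theorem 1.1. If it holds, Lemma 2.3 with $g=1$ shows that the matrix is perfect if and only if all bicliques are valid. By Lemma 3.1 this requires only $2^{O(\sqrt N)}$ linear programs.

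If each row has at most two nonzero entries, the all-$\frac12$ vector is feasible, so every biclique of size three is invalid. It then suffices to test the bicliques of size at most three. □

The next consequence contrasts with the listing of maximal cliques [22]. Its proof uses the time-limit argument of [15].

**Corollary 5.2**: *Unless $\mathrm P=\mathrm{NP}$, the strong bicliques of a perfect closed bidirected graph cannot be listed in time polynomial in the combined size of the input and the output.*

(Proof) Let $A=A_3(\mathcal B)$. If $A$ is perfect, then $G_A^*$ has at most $m+2n$ strong bicliques by (ii). Run the listing algorithm for the time allowed for an output of this size. If it does not stop, $A$ is not perfect. If it stops, check (ii) directly. This decides a coNP-complete problem in polynomial time. □

We turn to approximate recognition.

**Theorem 5.3**: *Given a $\{0,\pm1\}$-matrix $A$ and $1<g\le N$, a deterministic algorithm can establish either that $A$ is not perfect or that $\operatorname{gap}(A)\le g$, in time $N^{O(\log^2N/\log g)}$. For Horn matrices of depth at most $h$, time $N^{O(h\log N/\log g)}$ suffices.*

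(Proof) Apply Lemma 2.1 and test (i) as before. In the notation of Lemma 3.3, put $a=1+\lfloor d\log M/\log g\rfloor$. Test all bicliques of size at most $a+b+d=O(\log^2N/\log g)$. If one is invalid, $A$ is not perfect. Otherwise Lemmas 3.3(1) and 2.3 give $\operatorname{gap}(A)\le g$.

For depth at most $h$, put $a=1+\lfloor2h\log M/\log g\rfloor$, test the bicliques of size at most $a+1$, and use Lemma 3.3(2). □

Thus the hardness in Theorem 5.1 cannot be extended to coNP-hardness for a constant gap, unless every problem in NP has a quasi-polynomial algorithm. Under ETH the approximate problem is nevertheless not polynomial.

**Theorem 5.4**: *Let $g$ be an integer-valued function computable in time polynomial in $N$. Suppose that, for all large $N$, $g$ is nondecreasing and*

$$2\le g(N)\le N^{1/(20\log\log N)}.\tag{5.1}$$

*Under ETH, no deterministic algorithm distinguishes perfect matrices from matrices with $\operatorname{gap}(A)>g(N)$ in time $N^{o(\log N/\log g(N))}$. This holds even for Horn matrices of depth at most $12\lceil\log g(N)\rceil$.*

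(Proof) Put $\rho(\lambda)=\lceil\log g(2^\lambda)\rceil$. Fix $\lambda_0$ beyond which $\rho$ is nondecreasing and $1\le\rho(\lambda)\le\lambda/(20\log\lambda)+1$.

Let $\varphi$ have $\nu$ variables, with $\nu$ large, and $\mu\le8\nu^3$ clauses. Choose the least integer $\lambda\ge\lambda_0$ with $\lambda^2/\rho(\lambda)\ge20000\nu$, and write $\rho=\rho(\lambda)$. By minimality and monotonicity,

$$20000\nu\le\lambda^2/\rho\le40000\nu.\tag{5.2}$$

As $\nu\to\infty$, both $\lambda$ and $\lambda/\rho$ tend to infinity. In particular $\lambda=o(\nu)$. Put

$$c=\lfloor\lambda/100\rfloor,\qquad L=\lfloor\lambda/(50\rho)\rfloor,\qquad r=6\rho.\tag{5.3}$$

Then $cL\ge\lambda^2/(20000\rho)\ge\nu$. Let $\mathcal B$ be the box system of Lemma 4.3, and form $A(\mathcal B)^{(r)}$ with $X$ the set of columns $x_{i\alpha}$. This is a Horn matrix of depth at most $12\rho$. By Lemmas 4.1 and 4.4, it is perfect if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, its gap is at least

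$$(8/7)^{6\rho}>2^\rho\ge g(2^\lambda).$$

The matrix has at most $8\tau|X|^{r+2}$ nonzero entries, where $\tau\le\mu2^{24c}$ and $|X|\le\lambda2^L$. Since $\nu\le\lambda^2$, the logarithm of this number is at most

$$3+\log\mu+24c+8\rho(L+\log\lambda)\le(0.24+0.16+0.40)\lambda+O(\log\lambda)\le\lambda.\tag{5.4}$$

Add rows with a single entry $+1$ until there are exactly $N=2^\lambda$ nonzero entries. This changes neither the polytope nor the depth.

The construction takes time $2^{O(\lambda)}=2^{o(\nu)}$. An algorithm as in the statement would then decide $\varphi$ in time $2^{o(\lambda^2/\rho)}$. By (5.2) this is $2^{o(\nu)}$, contrary to ETH. □

Taking $g$ near the upper end of (5.1) excludes polynomial time for the gap $N^{\delta/\log\log N}$, for any fixed $0<\delta<1/20$. For fixed $g>1$, Theorem 5.4 applied to $\lceil g\rceil$ excludes time $N^{o(\log N)}$. For Horn matrices of depth at most a fixed $h\ge12\lceil\log g\rceil$, this matches Theorem 5.3.

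For unbounded depth the two exponents differ by a factor $\log N$, and we leave open which is correct. Testing all bicliques up to a given size cannot remove this factor, as the following example shows.

**Example 5.5**: Let $j\ge2$ and $s=j^2$. Let the rows of the $\{0,1\}$-matrix $A$ be all $s$-subsets of a set $X$ of $s+j$ columns. The columns of $A^{(j)}$ are the non-root nodes of a complete $(s+j)$-ary tree of depth $j$. Its rows say that any $s$ siblings sum to at most the value of their parent, the root having value $1$. The matrix is normal. The underlying graph of its transitive closure is complete, so (i) holds.

A biclique is an antichain of nodes, possibly together with $\bar v$ for a common proper ancestor $v$. Induction up the tree shows that every biclique of size at most $s$ is valid. Yet the all-$\frac1s$ vector lies in $P(A)$, so Lemma 4.4(2) with $K=X$ gives $\operatorname{gap}(A^{(j)})\ge(1+1/j)^j>2$. Here $N=2^{\Theta(j\log j)}$, and hence $s=\Theta((\log N/\log\log N)^2)$. □

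## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz: AM with multiple Merlins. *Proc. 29th IEEE Conference on Computational Complexity* (2014) 44-55.

[2] K. Ando: A characterization of perfect $\{0,\pm1\}$-matrices. Report No. 715, Institute of Policy and Planning Sciences, University of Tsukuba (March 1997).

[3] E. Boros and O. Čepek: On perfect $0,\pm1$ matrices. *Discrete Mathematics* **165-166** (1997) 81-100.

[4] M. Chudnovsky, G. Cornuéjols, X. Liu, P. Seymour and K. Vušković: Recognizing Berge graphs. *Combinatorica* **25** (2005) 143-186.

[5] M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas: The strong perfect graph theorem. *Annals of Mathematics* **164** (2006) 51-229.

[6] V. Chvátal: On certain polytopes associated with graphs. *Journal of Combinatorial Theory* **B 18** (1975) 138-154.

[7] M. Conforti, G. Cornuéjols and C. De Francesco: Perfect $0,\pm1$ matrices. *Linear Algebra and its Applications* **253** (1997) 299-309.

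[8] M. Conforti, G. Cornuéjols, A. Kapoor and K. Vušković: Balanced $0,\pm1$ matrices II. Recognition algorithm. *Journal of Combinatorial Theory* **B 81** (2001) 275-306.

[9] G. Ding, L. Feng and W. Zang: The complexity of recognizing linear systems with certain integrality properties. *Mathematical Programming* **114** (2008) 321-334.

[10] B. Guenin: Perfect and ideal $0,\pm1$ matrices. *Mathematics of Operations Research* **23** (1998) 322-338.

[11] Y. T. Ikebe and A. Tamura: Perfect bidirected graphs. Report CSIM 96-03, University of Electro-Communications (May 1996).

[12] R. Impagliazzo, R. Paturi and F. Zane: Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63** (2001) 512-530.

[13] E. L. Johnson and M. W. Padberg: Degree-two inequalities, clique facets, and biperfect graphs. *Annals of Discrete Mathematics* **16** (1982) 169-187.

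[14] Karthik C. S., B. Laekhanukit and P. Manurangsi: On the parameterized complexity of approximating dominating set. *Journal of the ACM* **66** (2019), Article 33.

[15] E. L. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan: Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing* **9** (1980) 558-565.

[16] R. J. Lipton, E. Markakis and A. Mehta: Playing large games using simple strategies. *Proc. 4th ACM Conference on Electronic Commerce* (2003) 36-41.

[17] L. Lovász: Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics* **2** (1972) 253-267.

[18] C. H. Papadimitriou and M. Yannakakis: On recognizing integer polyhedra. *Combinatorica* **10** (1990) 107-109.

[19] E. C. Sewell: Binary integer programs with two variables per inequality. *Mathematical Programming* **75** (1996) 467-476.

[20] P. D. Seymour: Decomposition of regular matroids. *Journal of Combinatorial Theory* **B 28** (1980) 305-359.

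[21] A. Tamura: Perfect $(0,\pm1)$-matrices and perfect bidirected graphs. *Theoretical Computer Science* **235** (2000) 339-356.

[22] S. Tsukiyama, M. Ide, H. Ariyoshi and I. Shirakawa: A new algorithm for generating all the maximal independent sets. *SIAM Journal on Computing* **6** (1977) 505-517.
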